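# A Noise Dichotomy and Tight Approximation Bounds for Binary-Weight Neurons on Sparse Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the NP-completeness results of Schmitt (2004) for sparse samples extend to approximate learning. Suppose that every example has at most $d\ge3$ ones and that some neuron with weights in $\{0,1\}$ misclassifies at most a fraction $\eta$ of the sample. Let $\eta_d=1/(d+1)$ for odd $d$ and $\eta_d=d/(d^2+d-2)$ for even $d$. If $\eta<\eta_d$, a neuron with agreement bounded away from $1/2$ can be found in polynomial time. Its weights lie in $\{0,1\}$ or in $\{0,-1\}$, and in $\{0,1\}$ if every example has exactly $d$ ones. If $\eta\ge\eta_d$, the task is NP-hard, even if real weights are permitted and no two examples share more than one 1.

For examples with exactly $d$ ones and every sufficiently large odd $d$, a randomized algorithm approximates the binary-weight maximum consistency problem with ratio $(d+1)/(2d)$, and every larger ratio is NP-hard. Both lower bounds use the Unique Games Theorem, a 2026 preprint. From the PCP theorem alone we show that, on noise-free samples, the best agreement efficiently attainable with binary weights is $1/2+\Theta(1/\sqrt d)$ unless P = NP.

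**Keywords:** linear threshold neuron, maximum consistency, sparseness, coincidence, hardness of approximation

## 1. Introduction

A learner rarely needs the very best hypothesis. When finding it is intractable, one asks for a good one, or at least for one that beats a coin toss. We study which restrictions on the sample make this possible for a single neuron.

Schmitt (2004) measured a binary sample by its *sparseness*, the largest number of ones in an example, and its *coincidence*, the largest number of ones shared by two examples. For binary weights and coincidence 1, he proved that consistency is NP-complete from sparseness 4 on, and maximum consistency from sparseness 2 on. The remaining cases take linear time. His theorems concern exact solutions.

Without sample restrictions, approximation is known to be hopeless. It is NP-hard to find a halfspace with agreement $1/2+\varepsilon$ even if one with agreement $1-\varepsilon$ exists (Feldman et al., 2009; Guruswami and Raghavendra, 2009), and even if the latter is a monomial (Feldman et al., 2012). These results do not identify the noise rate that can be tolerated at a given sparseness.

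The closest earlier work is that of Cheraghchi et al. (2012) on constraints that demand a majority of $d$ literals, for odd $d$. Under the Unique Games Conjecture, they showed that beating $1/2$ becomes hard when a fraction about $1/(d+1)$ of the constraints must be violated. They also showed that the attainable advantage on almost satisfiable instances has order $1/\sqrt d$. In their problem literals may be negated, solutions are Boolean, and the threshold is fixed at the center. In ours there are no negations, the threshold is arbitrary, and the learner may escape to real weights.

The arbitrary threshold matters. At the center, first moments give an optimal algorithm, but at threshold 1 they become uninformative at noise rate $1/(2d)$. A general theorem of Raghavendra (2008) identifies an optimal semidefinite relaxation for each fixed finite constraint language, but it does not supply numerical values.

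We prove three kinds of results.

1. **A noise dichotomy.** For every sparseness $d\ge3$ and every bound on the target's threshold, we find the exact noise rate at which weak learning by real-weight neurons becomes NP-hard. It is determined by the best quadratic approximation of a step function. For unbounded thresholds it equals $\eta_d$.
2. **An exact approximation ratio.** On samples with exactly $d$ ones per example, for large odd $d$, the optimal ratio of randomized algorithms for binary-weight maximum consistency is $(d+1)/(2d)$, unless NP ⊆ BPP. For all samples of sparseness $d$, a linear-time algorithm attains $d/(2d-1)$.
3. **The noise-free case.** On samples consistent with a binary-weight neuron, the advantage attainable with binary weights has order $1/\sqrt d$, unless P = NP.

All lower bounds hold at coincidence 1, under deterministic reductions. This is best possible, since coincidence 0 is solvable in linear time. The first two lower bounds use the Unique Games Theorem (OpenAI, 2026); without that preprint they are conditional on the conjecture of Khot (2002).

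Several techniques are borrowed. Matching two moments for hardness, and optimizing a quadratic form otherwise, follows Austrin and Mossel (2009) and Austrin and Håstad (2013). The duality between matching moments and polynomial approximation appears in Bogdanov et al. (2016). Grouping real values into quantiles comes from work on ordering problems (Guruswami et al., 2011; Austrin et al., 2015). Gap amplification by summing constraints appears in Guruswami and Raghavendra (2009). Our algorithms use linear objectives as in Hast (2005) and truncated Gaussian rounding as in Charikar and Wirth (2004).

Section 2 gives definitions and Section 3 states the theorems. Section 4 proves the lower bounds, Section 5 presents the algorithms, and Section 6 lists open questions. A combinatorial construction is deferred to the appendix.

## 2. Neurons, Samples, and Problems

### 2.1 Neurons

A neuron with weights $w\in\mathbb R^n$ and threshold $\theta$ computes $x\mapsto\mathbf 1[w\cdot x\ge\theta]$ on $\{0,1\}^n$. Following Schmitt, $\mathcal L$ is the class of all these functions, $\mathcal B$ is the subclass with $w\in\{0,1\}^n$, and $\mathcal B^\ell$ additionally requires $\theta\le\ell$. With binary weights, thresholds may be taken to be integers.

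### 2.2 Samples

A sample is a nonempty set $S\subseteq\{0,1\}^n\times\{0,1\}$. It has *sparseness $d$* if each of its vectors has at most $d$ ones, and it is *$d$-uniform* if each has exactly $d$. It has *coincidence 1* if distinct vectors have inner product at most 1.

The *agreement* of a function $h$ is the fraction of examples $(x,y)$ with $h(x)=y$. Its *error* is one minus its agreement, and $\mathrm{err}_{\mathcal F}(S)$ is the least error in a class $\mathcal F$. For a real function $F$ of the examples, put
$$\nu(F)=\frac1{|S|}\sum_{(x,y)\in S}(2y-1)F .$$
The agreement of $h$ is then $1/2+\nu(h-1/2)$.

### 2.3 Approximation Problems

An algorithm for MAX-$\mathcal B$-CONSISTENCY has *ratio* $r$ if it outputs a function in $\mathcal B$ with agreement at least $r(1-\mathrm{err}_{\mathcal B}(S))$. The sparseness $d$ is a constant throughout. Linear time refers to Schmitt's unit-cost RAM.

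For $1\le t\le d$ define
$$\eta(t,d)=\frac12-\min_{\deg P\le2}\ \max_{j\in\{0,\dots,d\}}\bigl|P(j)-\mathbf 1[j\ge t]\bigr|,\qquad \eta_d^\ell=\min_{1\le t\le\min(\ell,d)}\eta(t,d).$$
On samples of sparseness $d$, the classes $\mathcal B$ and $\mathcal B^d$ coincide.

## 3. Dichotomy and Approximation Theorems

### 3.1 Statements

The first theorem divides all noise rates into easy and hard ones.

**Theorem 1** *Let $d\ge3$ and $\ell\ge1$.*

*(a) There is a deterministic polynomial-time algorithm that, given a sample of sparseness $d$ with $\mathrm{err}_{\mathcal B^\ell}(S)\le\eta<\eta_d^\ell$, finds a neuron with agreement at least $1/2+\kappa(\eta_d^\ell-\eta)$. Here $\kappa>0$ is an absolute constant. The output is a function in $\mathcal B$ or the complement of one. For $d$-uniform samples it lies in $\mathcal B$.*

*(b) By the Unique Games Theorem, for every sufficiently small $\varepsilon>0$ it is NP-hard to distinguish $\mathrm{err}_{\mathcal B^\ell}(S)\le\eta_d^\ell$ from $\mathrm{err}_{\mathcal L}(S)\ge1/2-\varepsilon$, even for $d$-uniform samples of coincidence 1.*

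The dividing line has a closed form for the whole class $\mathcal B$ and for disjunctions.

**Theorem 2** *For $d\ge3$ and $\ell\ge\lceil d/2\rceil$,*
$$\eta_d^\ell=\eta_d:=\begin{cases}1/(d+1)&d\text{ odd},\\ d/(d^2+d-2)&d\text{ even},\end{cases}\qquad\text{and}\qquad \eta_d^1=\frac d{2\lfloor(d+1)^2/4\rfloor}.$$

Thus the critical rates for $\mathcal B$ at sparseness $3,4,5,6$ are $1/4,\ 2/9,\ 1/6,\ 3/20$.

**Theorem 3** *Consider MAX-$\mathcal B$-CONSISTENCY with sparseness $d\ge3$.*

*(a) By the Unique Games Theorem, every fixed ratio above $1/(2(1-\eta_d))$ is NP-hard, even for $d$-uniform samples of coincidence 1. For odd $d$ this bound is $(d+1)/(2d)$.*

*(b) Ratio $d/(2d-1)$ is attainable in linear time.*

*(c) For all sufficiently large odd $d$, a randomized polynomial-time algorithm attains ratio $(d+1)/(2d)$ on $d$-uniform samples with probability at least $2/3$.*

Part (a) is immediate from Theorems 1(b) and 2. For large even $d$, adding a common 1 to all examples of a $d$-uniform sample and applying (c) gives ratio $(d+2)/(2d+2)$. In that case both bounds are $1/2+1/(2d)+O(d^{-2})$.

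The last theorem concerns the consistency problem and does not use Unique Games.

**Theorem 4** *(a) Given a sample of sparseness $d$ with $\mathrm{err}_{\mathcal B}(S)=0$, a function in $\mathcal B$ with agreement at least $1/2+1/(16\sqrt d)$ can be found in polynomial time.*

*(b) There is a constant $C$ such that, for all sufficiently large $d$, it is NP-hard to distinguish $\mathrm{err}_{\mathcal B}(S)=0$ from $\mathrm{err}_{\mathcal B}(S)\ge1/2-C/\sqrt d$, even for samples of sparseness $d$ and coincidence 1.*

### 3.2 The Value of the Dividing Line

The substitution $j\mapsto d-j$ shows that $\eta(t,d)=\eta(d+1-t,d)$. So let $t\le(d+1)/2$, and put $\alpha=2t-1$ and $\beta=2(d-t)+1$. As $j$ runs through $0,\dots,d$, the quantity $u=2(j-t)+1$ runs through the set $I$ of odd integers in $[-\alpha,\beta]$. We have $u>0$ exactly when $j\ge t$.

**Lemma 5** *Let $d\ge3$. There are $q\in[0,1/(2(\beta-1))]$ and $H$ such that $G(u)=u-q(u^2-1)$ satisfies*
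$$1\le\mathrm{sgn}(u)\,G(u)\le H\quad(u\in I),\qquad \beta/2\le H+1\le1/\eta_d .$$
*If $d$ is odd and $t<(d+1)/2$, then $H\le d-1/d$.*

**Proof** For $q$ in the stated range, $G$ is nondecreasing on $I$, and $G(\pm1)=\pm1$. So we may take $H=\max\{-G(-\alpha),G(\beta)\}$. This is at least $G(\beta)\ge(\beta-1)/2$. The two terms of the maximum are equal at $q^*=(\beta-\alpha)/(\alpha^2+\beta^2-2)$.

If $q^*>1/(2(\beta-1))$, take $q=1/(2(\beta-1))$. Then $H=G(\beta)=(\beta-1)/2\le d-1$, and all claims follow.

Otherwise take $q=q^*$. With $k=t(d+1-t)$, substitution gives
$$H+1=\frac{2k(d-1)}{d(d+1)-2k}.$$
This increases with $k$ and equals $1/\eta_d$ at the largest possible value $k=\lfloor(d+1)^2/4\rfloor$. For odd $d$, lowering $k$ from that value by at least 1 lowers $H$ from $d$ by at least $4/(d+1)\ge1/d$. ∎

**Proof of Theorem 2** The polynomial $P=1/2+G/(H+1)$ approximates the step function within $1/2-1/(H+1)$. Hence $\eta(t,d)\ge\eta_d$ for all $t$.

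For $t=\lceil d/2\rceil$, the value $q^*$ is $0$ or $1/d^2$, so $q=q^*$ and $H+1=1/\eta_d$. The approximation error attains its maximum modulus with alternating signs at $u=-\alpha,-1,1,\beta$. A better quadratic would differ from $P$ by a quadratic with three sign changes, which is impossible.

For $t=1$, use $G(j)=1+2(j-1)(d-j)/d$ instead. Its maximum $H$ on the integers satisfies $H+1=(2/d)\lfloor(d+1)^2/4\rfloor$. The error of $1/2+G/(H+1)$ alternates at $0$, $1$, a maximizer of $G$, and $d$. ∎

## 4. NP-Hard Problems

### 4.1 Reducing the Coincidence

Both reductions first produce a weighted instance in which examples may overlap arbitrarily. The following lemma, proved in the appendix, removes the overlaps.

**Lemma 6** *Fix integers $d\ge2$, $K\ge1$ and a real $\varepsilon>0$. Given $M$, one can compute in time polynomial in $M$ a set $X$ of size divisible by $K$, and equally large families $F_1,\dots,F_M$ of $d$-tuples over $X$, such that:*

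*(i) every tuple has distinct entries, and any two tuples, from the same or different families, share at most one element;*

*(ii) for every $e$ and all $f_1,\dots,f_d:X\to[0,1]$, we have $\bigl|\mathbb E_{a\in F_e}\prod_if_i(a_i)-\prod_i\mathbb E f_i\bigr|\le\varepsilon$.*

A *template* over a set $V$ of variables is an explicitly listed rational probability distribution on labeled tuples $(v_1,\dots,v_k;y)$ with $2\le k\le d$. Entries may repeat.

A *random weighting* assigns to each variable a finitely supported distribution on $\mathbb R$. Its agreement at threshold $\theta$ is the probability that $\mathbf 1[W_1+\dots+W_k\ge\theta]=y$. Here the tuple is drawn from the template, and the $W_i$ are drawn independently from the distributions of the $v_i$.

**Lemma 7** *Fix $d$ and $\varepsilon>0$. From a template one can compute in polynomial time a sample $S$ of coincidence 1, with input set $V\times X$, such that:*

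*(a) each example arises from a labeled tuple in the support by placing ones at $k$ distinct inputs $(v_1,a_1),\dots,(v_k,a_k)$;*

*(b) for all real weights $w$ and thresholds $\theta$, the agreement on $S$ is within $\varepsilon$ of that of the random weighting which gives $v$ the weight $w(v,a)$ for uniform $a\in X$.*

**Proof** At a cost of $\varepsilon/3$ in total variation, replace the template by the uniform distribution on a list of polynomially many tuples from its support. Apply Lemma 6 to this list, with $K\ge3d/\varepsilon$ and accuracy $\varepsilon/(3K^d)$. For the $e$-th tuple and every $a\in F_e$, create the example described in (a). By (i), these examples are distinct and have coincidence 1.

For (b), sort $X$ by $w(v,\cdot)$ for each $v$ and split it into $K$ consecutive blocks of equal size. For a given tuple, this divides $X^k$ into $K^k$ cells. Call a cell *cut* if its least weight sum is below $\theta$ and its greatest is at least $\theta$.

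Increasing every block index by one leads to a cell whose least sum is at least the previous greatest sum. So each diagonal contains at most one cut cell, and at most a fraction $d/K$ of the cells are cut. On all other cells the neuron is constant. By (ii), its acceptance probabilities under $F_e$ and under independent choices differ by at most $\varepsilon/3+d/K$. ∎

### 4.2 Consistency

We use two known facts.

- There is a $\delta\in(0,1)$ for which the following is NP-hard (Guruswami and Trevisan, 2005; it follows from the PCP theorem by local gadgets). Given a collection of three-element sets of variables, decide whether some assignment makes exactly one variable true in every set, or every assignment fails on at least a fraction $\delta$ of the sets.
- If each of $r$ independent integer random variables takes no value with probability above $1-\gamma$, then their sum takes no value with probability above $C_0/\sqrt{r\gamma}$, where $C_0$ is absolute (Rogozin, 1961).

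**Proof of Theorem 4(b)** Let $r=\lfloor(d-1)/3\rfloor\ge2$ and introduce a new variable $\star$. The template concatenates $r$ independent blocks. With probability $1/2$ a block is a random set from the collection, and otherwise it is the single entry $\star$. The label $y$ is uniform, and a further $\star$ is appended if $y=1$. Apply Lemma 7 with accuracy $1/\sqrt d$.

If a satisfying assignment exists, use it as the weights of all copies of the variables, and give the copies of $\star$ weight 1. Each block has sum 1, so threshold $r+1$ is consistent with the sample.

In the other case, consider a random weighting with values in $\{0,1\}$ and an integer threshold $\theta$. Let $\sigma$ be the probability that $\star$ receives weight 1, and let $T$ be the sum over the $r$ blocks. The agreement equals
$$\frac12+\frac\sigma2\Pr[T=\theta-1].$$
A block has sum 1 with probability at least $\sigma/2$, and a different sum with probability at least $\delta/2$. So it takes no value with probability above $1-\sigma\delta/2$. The agreement is therefore at most $1/2+C_0\sqrt{\sigma/(2r\delta)}=1/2+O(1/\sqrt d)$. Lemma 7(b) finishes the proof. ∎

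### 4.3 Maximum Consistency

A *unique game* is a bipartite graph with a permutation $\pi_e$ of $\{1,\dots,R\}$ on every edge $e=(u,v)$. A labeling $a$ satisfies $e$ if $\pi_e(a(v))=a(u)$.

**Unique Games Theorem** (OpenAI, 2026, Theorem 1.1) *For every $\delta\in(0,1/2)$ there is an $R$ for which it is NP-hard to distinguish games in which some labeling satisfies at least a fraction $1-\delta$ of the edges from games in which none satisfies more than a fraction $\delta$.*

**Two distributions.** Fix $t\le\ell$ with $\eta(t,d)=\eta_d^\ell=:\eta^*$. By linear programming duality, there is a rational $\omega:\{0,\dots,d\}\to\mathbb R$ that is orthogonal to $1,j,j^2$ and satisfies
$$\sum_j|\omega(j)|\le1,\qquad\sum_{j\ge t}\omega(j)=\tfrac12-\eta^*,$$
where the second sum is the largest possible. Since $d\ge3$, the step function is not quadratic. So this sum is positive and $\sum|\omega(j)|=1$.

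Let $\mu_1$ and $\mu_0$ be the symmetric distributions on $\{0,1\}^d$ whose Hamming weights are distributed as twice the positive and twice the negative part of $\omega$. They agree on every pair of coordinates. Their common one-coordinate mean $p$ lies in $(0,1)$, because $\mu_0\ne\mu_1$. For uniform $y$ and $z\sim\mu_y$, the rule $\mathbf 1[\sum z_i\ge t]$ differs from $y$ with probability $\eta^*$.

**Analytic tools.** Give $\{0,1\}^R$ the product measure with mean $p$. The operator $T_\rho$ averages over keeping each bit with probability $\rho<1$ and resampling it otherwise. Let $D_rf$ be the difference between the values of $f$ with bit $r$ set to 1 and to 0. Put $\mathrm{Inf}_r(f)=\|D_rT_\rho f\|_2^2$.

We use two standard facts (O'Donnell, 2014, Chapters 8 and 10). First, the Fourier expansion gives
$$\sum_r\mathrm{Inf}_r(f)\le\Lambda\|f\|_2^2,\qquad\Lambda=\frac1{p(1-p)(1-\rho^2)}.\tag{1}$$
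Second, by hypercontractivity there is an $s\in(2,3]$, depending only on $p$ and $\rho$, with
$$\|T_\rho f\|_s\le\|f\|_2.\tag{2}$$

**Lemma 8** *Let $f_1,\dots,f_d:\{0,1\}^R\to[0,1]$ satisfy $\mathrm{Inf}_r(f_i)\le\tau$ for all $r,i$. Let $z_1,\dots,z_d$ be the rows of a matrix whose $R$ columns are drawn independently from $\mu_y$. Then the values of $\mathbb E\prod_iT_{\rho^2}f_i(z_i)$ for $y=0$ and $y=1$ differ by at most $2^{d+1}d\Lambda\tau^{s/2-1}$.*

**Proof** Change the columns from $\mu_0$ to $\mu_1$ one at a time. Every row has the same product distribution throughout. At column $r$, write
$$T_{\rho^2}f_i(z_i)=A_i+(z_{ir}-p)B_i,\qquad B_i=D_rT_{\rho^2}f_i(z_i).$$
Here $A_i$ and $B_i$ lie in $[-1,1]$ and do not depend on that column.

Expand the product. Terms with at most two factors $B_i$ keep their expectation. By Hölder's inequality, each other term changes by at most $2\max_i\mathbb E|B_i|^3$. Since $D_rT_{\rho^2}=\rho\,T_\rho D_rT_\rho$, inequality (2) gives
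$$\mathbb E|B_i|^3\le\mathbb E|B_i|^s\le\mathrm{Inf}_r(f_i)^{s/2}\le\tau^{s/2-1}\mathrm{Inf}_r(f_i).$$
Sum over the terms and over $r$, using (1). ∎

**Proof of Theorem 1(b)** Put $\delta'=\varepsilon\eta^*/2$, with $\varepsilon$ rational. Choose a rational $\rho<1$ with $d(1-\rho^2)\le\delta'/2$. Next choose $K$ and then $\tau>0$ such that
$$dK^{1/s-1/2}\le\delta'/3,\qquad K^d\,2^{d+1}d\Lambda\tau^{s/2-1}\le\delta'/3 .$$
The parameter $\delta$ of the game is chosen last.

*The template.* Its variables are the triples $(i,v,x)$, where $1\le i\le d$, $v$ is a right vertex, and $x\in\{0,1\}^R$. A tuple is drawn as follows.

1. Choose the left endpoint $u$ of a random edge, and independent random edges $e_i=(u,v_i)$ for $i=1,\dots,d$.
2. Choose $y$ uniformly, and rows $z_1,\dots,z_d$ as in Lemma 8.
3. Obtain $x_i$ from $z_i$ by keeping each bit with probability $\rho^2$ and resampling it otherwise.
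4. Output the entries $(i,v_i,x_i\circ\pi_{e_i})$ with label $y$, where $(x\circ\pi)_r=x_{\pi(r)}$.

*Completeness.* Given a labeling $a$ that satisfies a fraction $1-\delta$ of the edges, put $w(i,v,x)=x_{a(v)}$ and use threshold $t$. Unless an edge is violated or a relevant bit is resampled, the $d$ weights form column $a(u)$ of the matrix. The error is thus at most $\eta^*+d\delta+d(1-\rho^2)$. This is at most $\eta^*+\delta'$ for small $\delta$.

*Soundness.* Suppose that no labeling satisfies more than a fraction $\delta$ of the edges. We show that the agreement is at most $1/2+\delta'$. The entries of each tuple are distinct, so it suffices to consider deterministic real weights $w$, with any threshold $\theta$.

Let $W_i$ be the weight of the $i$-th entry plus an independent variable $\xi_i$. We take $\xi_i$ uniform on an interval $[0,\xi_0]$ so short that no classification changes.

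Fix $u$. The distribution of $W_i$ is continuous and does not depend on $y$. Divide the line into intervals $J_{i,1},\dots,J_{i,K}$, each of probability $1/K$ under $W_i$, and put
$$f_{i,b}(x)=\Pr[W_i\in J_{i,b}\mid u,\ x_i=x].$$
Then $\|f_{i,b}\|_2^2\le1/K$. Given $u$, $y$ and the rows, the $W_i$ are independent, and $W_i\in J_{i,b}$ with probability $T_{\rho^2}f_{i,b}(z_i)$.

Replace $W_1,\dots,W_d$, one at a time, by fixed representatives of their intervals. Step $i$ can change the output only if $W_i$ lies in the same interval as $\theta$ minus the current sum of the other terms. That point is conditionally independent of $W_i$. By (2), for either value of $y$ the output changes in step $i$ with probability at most
$$\mathbb E\max_bT_{\rho^2}f_{i,b}\le\Bigl(\sum_b\|T_{\rho^2}f_{i,b}\|_s^s\Bigr)^{1/s}\le K^{1/s-1/2}.$$

After the replacements, the acceptance probability is a sum of at most $K^d$ expectations of the form in Lemma 8. Call $u$ *quiet* if $\mathrm{Inf}_r(f_{i,b})\le\tau$ for all $r,i,b$. For quiet $u$, the original acceptance probabilities for $y=0$ and $y=1$ differ by at most $2\delta'/3+\delta'/3$. So the agreement given $u$ is at most $1/2+\delta'/2$.

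It remains to show that most $u$ are quiet. For an interval $J$, let
$$F_{i,v,J}(x)=\Pr_{\xi_i}[w(i,v,x)+\xi_i\in J].$$
Let $\mathrm{List}(v)$ contain every $r$ such that $\mathrm{Inf}_r(F_{i,v,J})\ge\tau/2$ for some $i$ and some interval $J$.

We bound the size of this list. Put $K'=\lceil16\Lambda/\tau\rceil$ and divide the line into $K'$ intervals of equal probability under $w(i,v,x)+\xi_i$. Every $J$ contains a possibly empty union $J'$ of consecutive such intervals with $\|F_{i,v,J}-F_{i,v,J'}\|_2^2\le2/K'$. Since $\sqrt{\mathrm{Inf}_r}$ is a seminorm, (1) shows that
$$\mathrm{Inf}_r(F_{i,v,J})\ge\tau/2\quad\Longrightarrow\quad\mathrm{Inf}_r(F_{i,v,J'})\ge\tau/8 .$$
There are at most $K'^2$ nonempty unions. By (1) again, $|\mathrm{List}(v)|\le L_0:=8d\Lambda K'^2/\tau$, which is independent of $R$.

If $u$ is not quiet, label it by an $r$ with $\mathrm{Inf}_r(f_{i,b})>\tau$ for some $i,b$. The function $f_{i,b}(x)$ is the average of $F_{i,v,J_{i,b}}(x\circ\pi_e)$ over the edges $e=(u,v)$. Influences are convex, and here they are at most 1. Hence $\pi_e^{-1}(r)\in\mathrm{List}(v)$ for at least a fraction $\tau/2$ of these edges.

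Label each $v$ by a random element of its list, if the list is nonempty. In expectation, this satisfies at least a fraction $\Pr[u\text{ not quiet}]\cdot\tau/(2L_0)$ of all edges. Thus $\Pr[u\text{ not quiet}]\le2L_0\delta/\tau$, which is at most $\delta'/2$ for small $\delta$. Soundness follows.

*Reaching the boundary.* Modify the template so that, with probability $\varepsilon$, it outputs a fixed positive tuple of $d$ new variables. Apply Lemma 7 with accuracy $\delta'$. The resulting sample is $d$-uniform and has coincidence 1.

In the completeness case, give the new variables weight 1. The error is at most $(1-\varepsilon)\eta^*+2\delta'=\eta^*$. In the soundness case, every neuron has agreement at most $1/2+\varepsilon/2+2\delta'\le1/2+\varepsilon$. ∎

## 5. Problems Solvable in Polynomial Time

Every algorithm below tries both constant functions and all relevant target thresholds $t$, and returns the best hypothesis it finds. We may therefore assume that the target has weights $w^*$ and a known threshold $t\in\{1,\dots,d\}$.

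### 5.1 Consistency

We use Theorem 5 of Hoeffding (1956). If the number of successes in $d$ independent trials has mean $dp$, and $b\le dp\le c$ are integers, then it lies in $[b,c]$ with at least the probability that a $\mathrm{Bin}(d,p)$ variable does.

**Proof of Theorem 4(a)** By linear programming, find $\bar w\in[0,1]^n$ with $\bar w\cdot x\ge t$ on positive examples and $\bar w\cdot x\le t-1$ on negative ones. Set $w_i=1$ independently with probability $\bar w_i$, and let $h=\mathbf 1[w\cdot x\ge t]$.

Put $F(p)=\Pr[\mathrm{Bin}(d,p)\ge t]$. By monotonicity and Hoeffding's theorem, $h$ accepts each positive example with probability at least $F_1=F(t/d)$. It accepts each negative example with probability at most $F_0=F((t-1)/d)$.

We have $F'(p)=d\Pr[\mathrm{Bin}(d-1,p)=t-1]$. For $(t-1)/d<p<t/d$, the value $t-1$ is a mode of this distribution. By Chebyshev's inequality its probability is at least $1/(4\sqrt d)$. Hence $F_1-F_0\ge1/(4\sqrt d)$, and
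$$\mathbb E\,\nu(h-\tfrac12)\ge\tfrac12(F_1-F_0)-\tfrac12|\nu(1)|.$$
One of the constant functions has agreement $1/2+|\nu(1)|/2$. So the better of the two options has advantage at least $(F_1-F_0)/4$. The method of conditional expectations removes the randomness. ∎

### 5.2 Maximum Consistency in Linear Time

**Proof of Theorem 3(b)** Set $w_i=1$ exactly when $\nu(x_i)>0$, and choose the best threshold in $\{0,\dots,d+1\}$. This needs only counting and takes linear time. The vector $w$ maximizes $\nu(w\cdot x)$ over $\{0,1\}^n$.

Let the target have error $\eta$, and put
$$\beta=\max\{2t-1,\ 2(d-t)+1\},\qquad P(j)=\frac12+\frac{2(j-t)+1}{2\beta}.$$
On $\{0,\dots,d\}$ this function is increasing with values in $[0,1]$. It is therefore a convex combination of the functions $\mathbf 1[j\ge\theta]$, and the best threshold has agreement at least
$$\tfrac12+\nu\bigl(P(w\cdot x)-\tfrac12\bigr)\ \ge\ \tfrac12+\nu\bigl(P(w^*\cdot x)-\tfrac12\bigr)\ \ge\ \frac12+\frac{1-\eta}{2\beta}-\frac\eta2=\frac{\beta+1}{2\beta}(1-\eta).\tag{3}$$
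Finally, $\beta\le2d-1$. ∎

### 5.3 Learning Below the Dividing Line

For $w\in\{0,1\}^n$, put
$$A(w)=\max_{0\le\theta\le d+1}\bigl|\nu(\mathbf 1[w\cdot x\ge\theta]-\tfrac12)\bigr|.$$
Trying all thresholds and their complements gives agreement $1/2+A(w)$. On a $d$-uniform sample, the complement of $\mathbf 1[w\cdot x\ge\theta]$ is $\mathbf 1[(\mathbf 1-w)\cdot x\ge d+1-\theta]$, which lies in $\mathcal B$.

The case $\theta=d+1$ gives $|\nu(1/2)|\le A(w)$. Hence $|\nu(\mathbf 1[w\cdot x\ge\theta])|\le2A(w)$ for every $\theta$. For any $\varphi:\{0,\dots,d\}\to\mathbb R$ it follows that
$$|\nu(\varphi(w\cdot x))|\le2A(w)\|\varphi\|,\qquad\|\varphi\|:=|\varphi(0)|+\sum_{j=1}^d|\varphi(j)-\varphi(j-1)|.\tag{4}$$

We use a result of Alon and Naor (2006). For an absolute constant $\kappa_0>0$, a deterministic polynomial-time algorithm finds, for any rational matrix $C$, sign vectors $a,b$ such that $a^TCb$ is at least $\kappa_0$ times its maximum over all pairs of sign vectors.

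**Proof of Theorem 1(a)** Let $P$ be an optimal quadratic in the definition of $\eta(t,d)$, and put $Q(w)=\nu(P(w\cdot x)-1/2)$. Then
$$Q(w^*)\ge(\tfrac12-\eta)-(\tfrac12-\eta(t,d))\ge\eta_d^\ell-\eta .$$
On $\{0,\dots,d\}$, the function $P-1/2$ lies in $[-1,1]$ and changes direction at most once. So $\|P-1/2\|\le5$, and (4) gives $A(w)\ge|Q(w)|/10$.

Substitute $w_i=(1+z_0z_i)/2$ with $z\in\{\pm1\}^{n+1}$. Then $Q$ takes the multilinear form $Q_0+z^TCz$, where $C$ is symmetric with zero diagonal. Compute $a,b$ for $C$, and let $\Gamma$ be the largest modulus of this form at the three points $0$ and $(a\pm b)/2$.

We have $|Q_0|\le\Gamma$. The values at $(a+b)/2$ and $(a-b)/2$ differ by $a^TCb$, so $a^TCb\le2\Gamma$. Consequently $Q(w^*)\le(1+2/\kappa_0)\Gamma$.

By multilinearity, the best of the three points can be rounded coordinate by coordinate to a sign vector without decreasing the modulus. This yields a $w$ with $A(w)\ge(\eta_d^\ell-\eta)/(10+20/\kappa_0)$. ∎

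### 5.4 The Optimal Ratio

The constant lost in the preceding proof rules out an exact ratio. We avoid the loss by using only thresholds in a window of width $o(d)$, which makes the norm in (4) small. The linear term must be truncated at two different scales to remain compatible with the truncated quadratic term.

**Proof of Theorem 3(c)** Let $\eta=\mathrm{err}_{\mathcal B}(S)$. If $\eta\ge1/(d+1)$, a constant function attains the ratio. If $t=(d+1)/2$, inequality (3) does.

Complementing all labels and weights changes $t$ into $d+1-t$. So we may assume that $\eta<1/(d+1)$ and $t<(d+1)/2$. Take $\alpha,\beta,I,q,G,H$ from Lemma 5. Then $q\le1/d$ and $H\le d-1/d$.

Call a quantity *negligible* if its modulus is eventually smaller than every power of $1/d$, uniformly over samples and examples. Put
$$\gamma=d^{-0.01},\qquad L_1=d^{0.6},\qquad L_2=d^{0.7},\qquad L_3=d^{0.8},\qquad c=2t-1-d .$$

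*The relaxation.* We seek unit vectors $v_0,\dots,v_n$ and, for each example, a probability distribution $\lambda$ on $I$. With $U=\sum_ix_iv_i-cv_0$, we require
$$\mathbb E_\lambda u=\langle U,v_0\rangle=:m,\qquad\mathbb E_\lambda u^2=\|U\|^2=:N+1 .$$
Let $e$ be the $\lambda$-probability that $(2y-1)u<0$. We minimize the average of $e$ over the examples.

This is a semidefinite program. The vectors $v_i=(2w_i^*-1)v_0$ give a solution of value $\eta$, and we solve the program to negligible accuracy. By Lemma 5, every example satisfies
$$(2y-1)(m-qN)\ge1-(H+1)e.\tag{5}$$

*First rounding.* Choose independent signs $z_i$ with means $\langle v_i,v_0\rangle$, and put $X=z\cdot x-c$. Then $\mathbb EX=m$. By Hoeffding's inequality, $|X-m|\le d^{0.55}$ except with negligible probability.

Let $[X]_L$ denote $X$ clipped to $[-L,L]$. For $L\in\{L_1,L_3\}$ we have, up to negligible errors,
$$\min(m,L/2)\le\mathbb E[X]_L\le\max(m,-L/2).\tag{6}$$
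Indeed, if $m\le L/2$, clipping lowers $X$ only with negligible probability. If $m>L/2$, first shift $X$ down to mean $L/2$. The upper bound is symmetric. Define
$$\psi=\tfrac12\,\mathbb E\bigl([X]_{L_1}+[X]_{L_3}\bigr).$$

*Second rounding.* Draw a standard Gaussian vector $g$. Given $g$, choose independent signs $z_i$ with means $[\gamma\langle g,v_i\rangle]_1$, and put $Y=z\cdot x/\gamma-c\langle g,v_0\rangle$.

For a given example, any of its $d$ means is clipped only with negligible probability. Moreover, $|Y-\langle g,U\rangle|\le d^{0.52}$ except with negligible probability. The fourth moment of $Y$ is polynomially bounded in $d$, so these exceptional events have a negligible effect on $\mathbb EY^2$. Adding the conditional variance gives
$$\mathbb EY^2=N+1+d(\gamma^{-2}-1)$$
up to a negligible error. Define
$$\chi=\mathbb E\min(qY^2,L_2)-q\bigl(1+d(\gamma^{-2}-1)\bigr).$$
The subtracted constant is at most $d^{0.02}$. For large $d$, up to negligible errors,
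$$-d^{0.02}\le\chi\le\min(qN,L_2),\qquad \chi=qN\ \text{ if }qN\le d^{0.65},\qquad\chi\ge L_1\ \text{ if }qN>d^{0.65}.\tag{7}$$
The first assertion is immediate. For the second, the Gaussian tail bound shows that $qY^2>L_2$ has negligible probability. For the third, with probability at least $1/2$ we have both $|\langle g,U\rangle|\ge\|U\|/2$ and $|Y-\langle g,U\rangle|\le d^{0.52}$. In that event $qY^2\ge d^{0.65}/5$.

*The main inequality.* We claim that every example satisfies, up to a negligible error,
$$(2y-1)(\psi-\chi)\ge1-(H+1)e.\tag{8}$$
We apply (6) and (7) in six cases. Suppose first that $y=1$.

1. If $m\le L_1/2$, then $\psi-\chi\ge m-qN$, and (5) applies.
2. If $L_1/2<m\le L_3/2$, then $\psi-\chi\ge L_1/4+\mathbb E_\lambda[u/2-q(u^2-1)]$. For $u>0$ the integrand is at least $-1/2$, because $q\le1/(2(\beta-1))$. For $u<0$ it is at least $G(u)\ge-H$. So $\psi-\chi\ge L_1/4-1/2-He$.
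3. If $m>L_3/2$, then $\psi-\chi\ge L_3/4-L_2\ge1$.

Now suppose that $y=0$.

4. If $m<-L_1/2$, then $\psi-\chi\le-L_1/2+d^{0.02}\le-1$.
5. If $m\ge-L_1/2$ and $qN\le d^{0.65}$, then $\psi-\chi\le m-qN$, and (5) applies.
6. If $m\ge-L_1/2$ and $qN>d^{0.65}$, then $\psi-\chi\le(L_1+m)/2-L_1$. Since $m\le\beta e$ and $\beta/2\le H+1$, this is at most $-1+(H+1)e$.

This proves (8).

*Extracting a neuron.* In each rounding put $w_i=(1+z_i)/2$, and let $A$ be the larger of the two values $A(w)$. Since the sample is $d$-uniform, $z\cdot x=2w\cdot x-d$.

Once the random choices are fixed, the quantities averaged in $\psi$ and $\chi$ are thus functions of $w\cdot x$. Their norms in (4) are at most $3L_3$ and $3L_2+d^{0.02}\le L_3$, respectively. So $\nu(\psi-\chi)\le8L_3\,\mathbb EA$.

Put $\Delta=1-(d+1)\eta$. Averaging (8) and using $H\le d-1/d$ gives $\nu(\psi-\chi)\ge\Delta+\eta/d$ up to a negligible error. For $0\le\eta\le1/(d+1)$ we have $\Delta+\eta/d\ge1/(d(d+1))$, which absorbs this error. Hence, for large $d$,
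$$\mathbb EA\ge\frac{\Delta+\eta/d}{16\,d^{0.8}}\ge\frac\Delta{2d}+\frac1{2d^2(d+1)}.$$
Since $A\le1/2$, one of $O(d^3)$ independent trials has $A\ge\Delta/(2d)$ with probability at least $2/3$. The resulting function in $\mathcal B$ has agreement at least
$$\frac12+\frac\Delta{2d}=\frac{d+1}{2d}(1-\eta).\qquad∎$$

## 6. Conclusions

Bounded sparseness makes a binary-weight neuron weakly learnable by neurons, but only below a noise rate of about $1/d$, which we have determined exactly. Restricting the coincidence to 1 does not raise this rate. The same hard samples determine the approximation ratio for $d$-uniform samples when $d$ is large and odd.

Two gaps remain. If examples may have fewer than $d$ ones and the output must lie in $\mathcal B$, our results only place the critical noise rate between $1/(2d)$ and $\eta_d$. In that setting they place the optimal ratio between $d/(2d-1)$ and $1/(2(1-\eta_d))$. Also, Theorem 3(c) requires very large $d$, and we have not tried to optimize this requirement. It would be interesting to know whether $(d+1)/(2d)$ is attainable for every odd $d$.

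## Appendix A. Pseudorandom Families of Coincidence One

**Proof of Lemma 6** We first show that, for every constant $M$, families with (i) and (ii) exist. Take $|X|=N$ large and $L=\lceil2d/\varepsilon^2\rceil$. Draw $LN$ independent uniform tuples for each family.

By multilinearity, it suffices to check (ii) for indicator functions. By Hoeffding's inequality, some family has an error above $\varepsilon/2$ with probability at most $2M\,2^{dN}e^{-dN}=o(1)$. The expected number of tuples with a repeated entry is $O(1)$ as $N\to\infty$. So is the expected number of pairs of tuples sharing two elements. Some outcome therefore has error at most $\varepsilon/2$ and only $O(1)$ offending tuples. Delete these and trim the families to equal size. This changes the averages by $o(1)$.

For general $M$, we combine this constant-size construction with expander walks. Let $\Gamma=\mathbb Z_k^2$, where $K$ divides $k$. Powers of the Margulis–Gabber–Galil graphs provide a constant number $D$ of permutations of $\Gamma$ whose averaging operator is within $\varepsilon/(3d)$, in operator norm, of the projection onto the constants (Hoory et al., 2006, Section 8).

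A walk $(j_1,\dots,j_d)$ is specified by its start and its sequence of $d-1$ permutations. We call this sequence its *color*, so there are $C=D^{d-1}$ colors. Replacing the averaging operator by the projection one step at a time shows that a uniformly random walk satisfies (ii) with error $\varepsilon/3$. This remains true if each position is translated by a fixed element of $\Gamma$.

Choose $k$ with $|\Gamma|\ge3d^2MC/\varepsilon$ and $|\Gamma|=O(M)$. For $e=1,\dots,M$ in turn, translate all $C|\Gamma|$ walks by a vector in $\Gamma^d$. For a uniformly random vector, a given translated walk agrees in two positions with a walk kept for an earlier index with probability at most
$$\frac{d^2MC|\Gamma|}{|\Gamma|^2}\le\frac\varepsilon3 .$$
By trying all vectors, we find one for which we can keep exactly $\lceil(1-\varepsilon/3)C|\Gamma|\rceil$ walks without such an agreement.

Let $G_1,\dots,G_C$ be constant-size families over a set $X_0$ that satisfy (i) and (ii) with accuracy $\varepsilon/3$. Put $X=\Gamma\times X_0$. The family $F_e$ consists of all tuples $((j_1,a_1),\dots,(j_d,a_d))$ in which $j$ is a walk kept for $e$, and $a$ belongs to the family $G_b$ indexed by the color $b$ of that walk.

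For (ii), average first over $a$ and then over $j$. The families $G_b$, the deleted walks and the expander each contribute an error of at most $\varepsilon/3$.

For (i), the entries of a tuple are distinct because the $a_i$ are. Suppose two tuples share two elements. Then they have the same $a$ and hence the same color, and the shared elements occupy the same positions. Their walks thus agree in two positions, so they were kept for the same $e$. Two such walks of the same color that agree in one position are equal, since every step is a permutation. The two tuples therefore coincide. ∎

## References

Alon, N. and Naor, A. (2006). Approximating the cut-norm via Grothendieck's inequality. *SIAM Journal on Computing*, 35:787–803.

Austrin, P. and Håstad, J. (2013). On the usefulness of predicates. *ACM Transactions on Computation Theory*, 5(1).

Austrin, P., Manokaran, R., and Wenner, C. (2015). On the NP-hardness of approximating ordering-constraint satisfaction problems. *Theory of Computing*, 11:257–283.

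Austrin, P. and Mossel, E. (2009). Approximation resistant predicates from pairwise independence. *Computational Complexity*, 18:249–271.

Bogdanov, A., Ishai, Y., Viola, E., and Williamson, C. (2016). Bounded indistinguishability and the complexity of recovering secrets. In *Proceedings of CRYPTO*.

Charikar, M. and Wirth, A. (2004). Maximizing quadratic programs: Extending Grothendieck's inequality. In *Proceedings of FOCS*.

Cheraghchi, M., Håstad, J., Isaksson, M., and Svensson, O. (2012). Approximating linear threshold predicates. *ACM Transactions on Computation Theory*, 4(1).

Feldman, V., Gopalan, P., Khot, S., and Ponnuswami, A. K. (2009). On agnostic learning of parities, monomials, and halfspaces. *SIAM Journal on Computing*, 39:606–645.

Feldman, V., Guruswami, V., Raghavendra, P., and Wu, Y. (2012). Agnostic learning of monomials by halfspaces is hard. *SIAM Journal on Computing*, 41:1558–1590.

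Guruswami, V., Håstad, J., Manokaran, R., Raghavendra, P., and Charikar, M. (2011). Beating the random ordering is hard: Every ordering CSP is approximation resistant. *SIAM Journal on Computing*, 40:878–914.

Guruswami, V. and Raghavendra, P. (2009). Hardness of learning halfspaces with noise. *SIAM Journal on Computing*, 39:742–765.

Guruswami, V. and Trevisan, L. (2005). The complexity of making unique choices: Approximating 1-in-k SAT. In *Proceedings of APPROX*.

Hast, G. (2005). Beating a random assignment. In *Proceedings of APPROX*.

Hoeffding, W. (1956). On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics*, 27:713–721.

Hoory, S., Linial, N., and Wigderson, A. (2006). Expander graphs and their applications. *Bulletin of the American Mathematical Society*, 43:439–561.

Khot, S. (2002). On the power of unique 2-prover 1-round games. In *Proceedings of STOC*.

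O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

OpenAI (2026). The Unique Games Theorem. Preprint, September 23, 2026, github.com/openai/math.

Raghavendra, P. (2008). Optimal algorithms and inapproximability results for every CSP? In *Proceedings of STOC*.

Rogozin, B. A. (1961). An estimate for concentration functions. *Theory of Probability and Its Applications*, 6:94–97.

Schmitt, M. (2004). Some dichotomy theorems for neural learning problems. *Journal of Machine Learning Research*, 5:891–912.
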